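# How Much Prize Variation Can Imitation Tolerate? A $1/\sqrt{\ln n}$ Threshold in the Poisson LUPI Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mohlin, Östling and Wang (2012) argue that players who imitate past winning numbers learn the equilibrium of the lowest unique positive integer (LUPI) game. We ask how far this conclusion extends when the prize depends on the winning number. The number of players is Poisson with a large mean $n$. Imitation is proportional, with no similarity window and with zero or sufficiently small background reinforcement. For every $b>2\pi$ we construct a game, with a suitable range of numbers, in which the highest numbers pay $1+b/\sqrt{\ln n}$ and the others pay $1$. Its equilibrium is unique and completely mixed, yet imitation almost surely fails to converge. A prize spread of $10/\sqrt{\ln n}$ achieves the same for every range of at least $n$ numbers. We also prove two converses, both uniform in the range. For $b<2\pi$, no prizes in $[1,1+b/\sqrt{\ln n}]$ make the equilibrium linearly unstable. For a small absolute constant $b$, the replicator dynamic converges from every interior state.

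JEL CLASSIFICATION: C72, C73, D44.

KEYWORDS: Learning; Imitation; Replicator dynamic; Poisson game; Mixed equilibrium; Instability.

## 1 Introduction

People who learn from the success of others rarely treat all successes alike. Some ways of winning pay a little more than others, and some attract a little more attention. A theory in which imitation leads to equilibrium should therefore say how much of this unevenness it can tolerate.

In this paper we answer that question for the LUPI game, in which each player picks a number from $1$ to $K$ and the lowest number picked exactly once wins. Mohlin, Östling and Wang (2012), henceforth MÖW, explain field and laboratory play by *global proportional imitation* (GPI): each number is chosen in proportion to the prizes it has collected so far. Their Proposition 8 states that GPI, and the replicator dynamic that approximates it, converge to the unique equilibrium.

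We keep the rules and let the winner receive $v_k\in[1,1+\varepsilon]$ when number $k$ wins. One may also read $v_k$ as the attention paid to a win by $k$ in the ordinary game. With a Poisson number of players of large mean $n$, the largest $\varepsilon$ for which the replicator dynamic converges from all interior states, for all $K$ and all such prizes, is of order $1/\sqrt{\ln n}$. In particular, no fixed tolerance works for all population sizes.

The upper bound comes from two examples. For a suitable $K$, a bonus of $(2\pi+o(1))/\sqrt{\ln n}$ on the highest numbers destroys convergence, although a vanishing share of players choose these numbers in equilibrium (Proposition 1). Prizes that oscillate within a band of width $10/\sqrt{\ln n}$ do so for every $K\ge n$ (Proposition 2). Conversely, $2\pi$ is the smallest constant that permits linear instability (Proposition 3), and a sufficiently small constant guarantees global convergence (Proposition 4).

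The mechanism is a travelling wave. A disturbance at low numbers changes the chance that higher numbers win, and imitation passes it upwards. It then returns to the low numbers through the average payoff. In our first example, a wave of frequency $\omega$ loses a fraction of about $2\pi(1/\omega+\omega/\ln n)$ of its amplitude per period. At the least damped frequency this is $4\pi/\sqrt{\ln n}$. A prize step of size $\varepsilon$, placed half a wavelength from the start, adds $2\varepsilon$.

The Poisson equilibrium of LUPI is due to Östling et al. (2011). Pigolotti et al. (2012) and Mohlin, Östling and Wang (2015) extend its recursion to the lowest unique bid auction, where the net prize falls with the bid. Mohlin, Östling and Wang (2020) derive a version of the replicator dynamic from imitation in general winner-takes-all games. Houba, van der Laan and Veldhuizen (2011) and Pigolotti et al. (2012) report numerical evidence that this dynamic converges in unique bid auctions. Mixed equilibria can be unstable in pricing games (Hopkins and Seymour, 2002), but we know of no published unstable example under the LUPI rule.

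MÖW derive convergence from the claim that LUPI is a strictly stable game. That argument rests on their Lemma 1, according to which distinct negative eigenvalues imply negative definiteness. The matrix with rows $(-1,0)$ and $(4,-2)$ shows that the lemma is incorrect, so we do not use their convergence results. We instead use storage functions (Willems, 1972), which Fox and Shamma (2013) and Arcak and Martins (2021) apply to population games. Those papers separate the payoffs from the revision rule. In contrast, we treat each number as one stage of a feedback loop, as Arcak and Sontag (2006) do for cyclic biochemical systems.

## 2 The LUPI Game with Unequal Prizes

The number of players is Poisson with mean $n$, and the prizes are $v_1,\dots,v_K>0$. If everyone uses the mixed strategy $p$, the numbers of players on $1,\dots,K$ are independent Poisson variables with means $x_k=np_k$. We call $x$ the state. Let $a_k=x_ke^{-x_k}$ be the probability that $k$ is picked exactly once. The payoff to $k$ and the average payoff are

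$$\pi_k=v_ke^{-x_k}Q_k,\qquad \bar\pi=\sum_kp_k\pi_k>0,\qquad\text{where } Q_k=\prod_{i<k}(1-a_i).$$

Put $q_k=Q_k/\bar\pi$ for $1\le k\le K+1$. These quantities are determined by

$$q_{k+1}=(1-a_k)q_k,\qquad \sum_{k=1}^Kv_ka_kq_k=n.\tag{1}$$

Throughout, $L=\ln n$, and $f_+$ and $f_-$ are the positive and negative parts of $f$. The letter $C$ denotes absolute constants, and $f\lesssim g$ means $f\le Cg$.

### 2.1 Equilibrium

The following is the usual recursion, adapted to arbitrary prizes.

**Lemma 1** *There is a unique equilibrium. It is generated by*

$$x_k=(\ln v_kq_k)_+,\qquad q_{k+1}=q_k-x_k/v_k,\tag{2}$$

*from the unique $q_1>0$ at which $N(q_1):=\sum_kx_k$ equals $n$.*

**Proof.** A state is an equilibrium if and only if $v_kq_ke^{-x_k}\le1$ for all $k$, with equality when $x_k>0$. This is the first equation in (2). It implies $x_k=v_ka_kq_k$, so that (1) becomes the second equation together with $N=n$. The map $q\mapsto q-(\ln vq)_+/v$ is positive, continuous and strictly increasing. Hence $N$ is continuous, zero for small $q_1$, unbounded, and strictly increasing where positive. Q.E.D.

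Stars denote equilibrium values.

### 2.2 Bulk and Tail

Suppose that $v\in[1,1+\varepsilon]^K$, where $0<\varepsilon\le1$, and that $n\ge20$. By (1), every state satisfies

$$n/(1+\varepsilon)\le q_1-q_{K+1}\le n.\tag{3}$$

Also $q_k^*\ge1/(1+\varepsilon)$ for all $k$, since $q_{k+1}^*$ equals either $q_k^*$ or $(e^{x_k^*}-x_k^*)/v_k$. We often use

$$a_k\le\ln(q_k/q_{k+1})\le2a_k<1.$$

Let $M$ be the first $k\le K$ with $q_k^*<10$, and let $M=K+1$ if there is none. The numbers $k<M$ form the *bulk*, on which $x_k^*>2$. The others form the *tail*. The tail may be arbitrarily long, but its prizes have a limited effect.

**Lemma 2** *Let $\tilde v_k=\min\{1+\varepsilon,e^{x_k^*}/q_k^*\}$. Then $\tilde v_k\ge v_k$, with equality if $x_k^*>0$. There are weights $\beta_M,\dots,\beta_{K+1}\ge0$, with sum at most $C\sqrt\varepsilon$, such that every complex sequence $(f_k)$ satisfies*

$$\Big|\sum_{k=M}^K(\tilde v_k-1)(f_k-f_{k+1})\Big|\le\sum_{k=M}^{K+1}\beta_k|f_k|.$$

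**Proof.** The first claim follows from (2). For the second, summation by parts shows that it suffices to bound the total variation of $\tilde v$ on the tail by $C\sqrt\varepsilon$.

The tail has total mass $\sum x_k^*\le20$. If $q_k^*\ge1+\sqrt\varepsilon$, then $x_k^*\ge\sqrt\varepsilon/2$. So there are at most $40/\sqrt\varepsilon$ such indices, and each contributes at most $\varepsilon$.

On the remaining final segment, $q_k^*$ is nonincreasing and lies in $[1/(1+\varepsilon),1+\sqrt\varepsilon]$. Hence $\sum x_k^*\le4\sqrt\varepsilon$ there, and $x_k^*-\ln q_k^*$ has variation at most $C\sqrt\varepsilon$. Finally, $\tilde v_k$ is a 2-Lipschitz function of $x_k^*-\ln q_k^*$. Q.E.D.

## 3 Learning Theory

### 3.1 Global Proportional Imitation

Players share attractions $A_k(t)$, with $A_k(0)>0$. In period $t+1$ they use $p(t)=A(t)/\sum_jA_j(t)$. Attractions are then updated by

$$A_k(t+1)=A_k(t)+r_k(t+1),\qquad r_k=v_k\mathbf 1\{k\text{ wins}\}+c,$$

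where $c\ge0$ is a background reinforcement. This is MÖW's process GPI-A, in which $c$ is positive and arbitrarily small. The expected reinforcement is $\rho_k(p)=x_k\pi_k+c$, and the associated deterministic dynamic is

$$\dot p_k=np_k(\pi_k-\bar\pi)+c(1-Kp_k).\tag{4}$$

For $c=0$ this is the replicator dynamic. Dividing its vector field by $n\bar\pi$ leaves the orbits unchanged and gives

$$\dot x_k=v_ka_kq_k-x_k.\tag{5}$$

The averages $\bar A(t)=A(t)/t$ satisfy

$$\bar A(t+1)-\bar A(t)=\frac{r(t+1)-\bar A(t)}{t+1}.\tag{6}$$

The mean field of (6) is $\rho(p)-\bar A$. Under it, $p$ follows the vector field (4) divided by $\sum_j\bar A_j$.

### 3.2 Linearization

For complex $\lambda$ with $\operatorname{Re}\lambda\ge0$, define

$$g_k=1-a_k^*\frac{\lambda+1}{\lambda+x_k^*},\qquad G_k=\prod_{i<k}g_i,\qquad F(\lambda)=\sum_{k=1}^Kv_k(G_k-G_{k+1}),$$

with $g_k=1$ if $x_k^*=0$.

**Lemma 3** *The Jacobian of (5) at $x^*$ has an eigenvalue $v_kq_k^*-1\le0$ for each unused number $k$. A point of the closed right half-plane is one of its remaining eigenvalues if and only if it is a zero of $F$.*

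**Proof.** An unused number has $\delta\dot x_k=(v_kq_k^*-1)\delta x_k$. The remaining eigenvalues belong to the face spanned by the used numbers. For a used number,

$$v_k\,\delta(a_kq_k)=v_ka_k^*\,\delta q_k+(1-x_k^*)\,\delta x_k .$$

The eigenvalue equation says that this equals $(\lambda+1)\delta x_k$, that is, $\delta x_k=v_ka_k^*\delta q_k/(\lambda+x_k^*)$.

The linearization of (1), which determines $\delta q$ from $\delta x$, then reads $\delta q_{k+1}=g_k\delta q_k$ and $F(\lambda)\delta q_1=0$. The last equation is also the condition $\sum_k\delta x_k=0$. A solution is nonzero exactly when $\delta q_1\neq0$. Q.E.D.

**Lemma 4** *In the setting of Section 2.2, if the tail is nonempty, then $|G_j|\le\sqrt{5/L}$ for all $j\ge M$.*

**Proof.** Drop stars and indices. For a used number,

$$g=\frac{(1-a)\lambda+x-a}{\lambda+x}=1-a+\frac{a(x-1)}{\lambda+x}.$$

The first form gives $|g|<1$. The second gives $|g|\le1-a/x$ in the bulk. There $x_k^*\le\sigma+2$ for every $\sigma\in[\ln q_{k+1}^*,\ln q_k^*]$, so

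$$\sum_{k<M}\frac{a_k^*}{x_k^*}\ge\frac12\int_{\ln q_M^*}^{\ln q_1^*}\frac{d\sigma}{\sigma+2}\ge\frac12\ln\frac L5.$$

The bound follows. Q.E.D.

### 3.3 Instability and Non-Convergence

We say that *imitation fails* in a game if both of the following hold.

1. From Lebesgue-almost every initial state, the replicator dynamic has no limit.
2. There is $c_0>0$ such that, for every $c\in[0,c_0)$ and all positive initial attractions, the GPI process $p(t)$ almost surely has no limit.

We use Theorem 1 of Pemantle (1990) in the following form. Let $X_{t+1}-X_t=(f(X_t)+U_{t+1})/(t+1)$, where $f$ is smooth and $U$ is a bounded martingale difference sequence. Let $\hat X$ be a zero of $f$ at which the Jacobian has an eigenvalue with positive real part. Suppose that, near $\hat X$, the conditional mean of $(\theta\cdot U_{t+1})_+$ is bounded away from zero, uniformly over unit vectors $\theta$. Then $\Pr(X_t\to\hat X)=0$.

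**Lemma 5** *If the equilibrium is completely mixed and $F$ has a zero with positive real part, then imitation fails.*

**Proof.** The limit of a convergent interior replicator orbit is an equilibrium (Weibull, 1995, chapter 3). An orbit converging to $x^*$ eventually lies in a local center-stable manifold, which has positive codimension by Lemma 3. This proves the first property.

Suppose next that $p(t)\to\hat p$. The martingale strong law gives $\bar A(t)\to\rho(\hat p)$, so $\hat p$ is a rest point of (4). Near an interior rest point, $r$ takes each of $K+1$ affinely independent values with probability bounded away from zero. Pemantle's theorem, applied to (6), therefore excludes any given interior rest point that is linearly unstable.

If $c>0$, every rest point satisfies $\pi_k-\bar\pi\le cK/n$ for all $k$. Thus all rest points approach $p^*$ as $c\to0$. Since $g_k(0)\in(0,1)$, we have $F(0)>0$, so the Jacobian at $p^*$ is nonsingular. By the implicit function theorem, for small $c$ there is just one rest point. It is interior and linearly unstable, and so it is excluded.

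If $c=0$, it remains to exclude limits that are not equilibria. We use a standard argument (compare Beggs, 2005, and Hopkins and Posch, 2005). At such a limit some $k$ has $\kappa=\pi_k/\bar\pi>1$. Its winning probability is $(\kappa+o(1))A_k(t)/(v_kt)$, so $A_k(t)\to\infty$ by the conditional Borel–Cantelli lemma. Consequently

$$\mathbb E\big[A_k(t+1)^{-1}\mid\mathcal F_t\big]=A_k(t)^{-1}\big(1-(\kappa+o(1))/t\big).$$

For rational $\kappa'\in(1,\kappa)$, the positive process $t^{\kappa'}/A_k(t)$ thus eventually satisfies the supermartingale inequality. Start it at each deterministic time and stop it when the inequality first fails. Supermartingale convergence shows that it is almost surely bounded on the event in question. This contradicts $A_k(t)=O(t)$. Q.E.D.

Large prize differences can make imitation fail even in a small game.

**Example 1** Let $K=9$ and $x^*=(\eta,\eta,\eta,\eta,\eta,1,1,1,1)$, so that $n=4+5\eta$. The increasing prizes $v_k=e^{x_k^*}/Q_k^*$ make this state the equilibrium. Put $\lambda=\eta\zeta$ with $\operatorname{Re}\zeta>0$, and let $\eta\to0$. The first five numbers have $v_k\to1$ and $g_k\to\zeta/(1+\zeta)$. Each of the last four contributes $G_6/Q_6^*$ to $F$. Hence, locally uniformly,

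$$F(\eta\zeta)\to1+3\Big(\frac{\zeta}{1+\zeta}\Big)^5.$$

The limit vanishes when $1/\zeta=3^{1/5}e^{i\pi/5}-1$. This has positive real part because $3>\sec^5(\pi/5)$, a violation of the classical secant condition for cyclic systems (see Arcak and Sontag, 2006). By Rouché's theorem and Lemma 5, imitation fails for small $\eta$.

## 4 Failure of Imitation with Nearly Equal Prizes

### 4.1 A Bonus on the Highest Numbers

**Proposition 1** *Fix $b>2\pi$. For every sufficiently large $n$ there are integers $J\le K$ such that the game with*

$$v_k=1\quad(k<J),\qquad v_k=1+\frac b{\sqrt{\ln n}}\quad(J\le k\le K)$$

*has a completely mixed equilibrium, and imitation fails. The numbers with a bonus have total equilibrium probability $O(e^{-\pi\sqrt{\ln n}})$.*

**Proof.** *Construction.* Put

$$\varepsilon=b/\sqrt L,\qquad \alpha_1=ne^{-\pi\sqrt L},\qquad\alpha_2=ne^{-2\pi\sqrt L},\qquad \hat q=n+\alpha_2-\varepsilon(\alpha_1-\alpha_2).$$

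Run (2) from $q_1=\hat q$. Use the prize $1$ before the first index $J$ with $q_J\le\alpha_1$, and the prize $1+\varepsilon$ from $J$ on. Stop at the first index $K+1$ with $q_{K+1}\le\alpha_2$. Every step lowers $q$ by an amount between $L/2$ and $2L$. Hence $K\ge n/(3L)$ and

$$N(\hat q)=(\hat q-q_J)+(1+\varepsilon)(q_J-q_{K+1})=n+O(L).$$

Now fix $K$ and $v$, and vary $q_1$ within distance $L^3$ of $\hat q$. Since $0\le dq_k/dq_1\le1$, each $q_k$ moves by at most $L^3$. Each $x_k$ increases with $q_1$, and $v_k\ge1$, so

$$N'(q_1)\ge1-\frac{dq_{K+1}}{dq_1}=1-\prod_k\Big(1-\frac1{v_kq_k}\Big)\ge1-e^{-K/(2n)}\ge\frac1{7L}.$$

The solution of $N(q_1)=n$ therefore lies in this interval. It follows that

$$q_1^*\sim n,\qquad q_J^*\sim\alpha_1,\qquad q_{K+1}^*\sim\alpha_2,\qquad x_k^*=L+O(\sqrt L).$$

In particular the equilibrium is completely mixed, and the bonus numbers have total probability at most $2q_J^*/n$.

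*Instability.* Let $S_j=\sum_{k<j}a_k^*/x_k^*$ and $S=S_{K+1}$. Since $a_k^*\le n^{-1/2}$, we have $a_k^*\sim\ln(q_k^*/q_{k+1}^*)$ uniformly in $k$. Thus

$$S_J\sim\pi/\sqrt L,\qquad S\sim2\pi/\sqrt L.$$

Set $\omega=2\pi/S\sim\sqrt L$ and $\lambda=i\omega+z$, with $z$ in a fixed compact subset of the open right half-plane. Uniformly in $k$ and $z$,

$$\frac{\lambda+1}{\lambda+x_k^*}=\frac{\lambda+1-\lambda^2/x_k^*+O(L^{-1/2})}{x_k^*}=\frac{i\omega+z+2+o(1)}{x_k^*}.\tag{7}$$

As $\sum_k(a_k^*)^2=o(S)$, this gives

$$G_j=\exp\{-S_j(i\omega+z+2)+o(S)\}.$$

Hence $G_J=-1+o(1)$ and $G_{K+1}=1-S(z+2)+o(S)$. Therefore

$$\sqrt L\,F(\lambda)=\sqrt L\,\big(1+\varepsilon G_J-(1+\varepsilon)G_{K+1}\big)\to2\pi(z+2)-2b.$$

The limit vanishes at $z=b/\pi-2>0$. By Rouché's theorem, $F$ has a zero with positive real part for large $n$. Lemma 5 completes the proof. Q.E.D.

### 4.2 An Arbitrarily Large Range of Numbers

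In Proposition 1 the upper limit $K$ is tuned to $n$. In MÖW's field and laboratory games, $K$ exceeds $n$. With such a range, Lemma 4 shows that a wave has almost died out when it reaches the top. We can still sustain it with prizes that oscillate in step with it.

**Proposition 2** *For every sufficiently large $n$ and every $K\ge n$, there are prizes in $[1,1+10/\sqrt{\ln n}]$ for which the equilibrium is completely mixed and imitation fails.*

**Proof.** *Construction.* Put $\varepsilon=10/\sqrt L$, $\bar v=1+\varepsilon/2$ and $\theta(u)=-\sqrt L\ln u$. Choose $u_0=1/10+o(1)$ with $\sin\theta(u_0)=0$. Writing $u=(\ln q)/L$, define the continuous function

$$v(q)=\begin{cases}\bar v-\frac\varepsilon2\sin\theta(u)&\text{if }u_0\le u\le1,\\ \bar v&\text{otherwise.}\end{cases}$$

Run (2) with $v_k=v(q_k)$. The total mass is continuous in $q_1$, zero for small $q_1$, and unbounded. Choose $q_1$ so that it equals $n$, and fix the resulting prizes. By Lemma 1 we have constructed the equilibrium of this game.

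Let $u_k=(\ln q_k^*)/L$. Some $x_k^*$ is at most $1$, because $K\ge n$. So the tail is nonempty, and (3) gives $u_1=1+O(L^{-3/2})$.

Let $J$ be the first index with $u_J<u_0$. Then $x_k^*>0$ for $k\le J$. From $J$ on the prize is constant, so $x_{k+1}^*=\ln(e^{x_k^*}-x_k^*)>0$. Thus the equilibrium is completely mixed.

*Instability.* Let $\lambda=i\sqrt L+z$, with $z$ in a compact subset of the open right half-plane. All error terms below are uniform in $z$ and $K$. For $k<J$,

$$x_k^*=Lu_k+O(\varepsilon),\qquad a_k^*\le n^{-1/11},\qquad L(u_k-u_{k+1})=a_k^*+O\big((a_k^*)^2\big).$$

Expanding as in (7),

$$\frac{\lambda+1}{\lambda+x_k^*}=\frac{i\sqrt L+z+1+1/u_k+o(1)}{Lu_k}.$$

We sum logarithms and replace the sum by an integral, whose mesh is at most $n^{-1/11}$. This gives

$$G_k=(1+o(1))\,e^{-i\theta(u_k)}u_k^{z+1}e^{1-1/u_k},\qquad G_k-G_{k+1}=(i+o(1))\sqrt L\,G_k\frac{u_k-u_{k+1}}{u_k}.$$

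By Lemma 4, $G_{K+1}\to0$. Hence

$$\begin{aligned}F(\lambda)&=\bar v(1-G_{K+1})+\sum_{k<J}(v_k-\bar v)(G_k-G_{k+1})\\&=1-5\int_{u_0}^1 i\sin\theta(u)\,e^{-i\theta(u)}u^ze^{1-1/u}\,du+o(1).\end{aligned}$$

Now $i\sin\theta\,e^{-i\theta}=(1-e^{-2i\theta})/2$. Integration by parts shows that the oscillating term contributes $O(L^{-1/2})$. Therefore

$$F(i\sqrt L+z)\to1-\frac52\int_{1/10}^1u^ze^{1-1/u}\,du.$$

The limit tends to $1$ as $z\to+\infty$. It is negative at $z=0$, because

$$\int_0^1e^{1-1/u}\,du=1-\int_0^\infty\frac{e^{-s}}{1+s}\,ds=0.4036\ldots$$

and the interval $[0,1/10]$ contributes less than $e^{-9}$. So the limit has a positive real zero. Rouché's theorem and Lemma 5 apply. Q.E.D.

## 5 Optimality of the Examples

### 5.1 Local Stability

No choice of range or prizes improves on the constant in Proposition 1, as far as linear instability is concerned.

**Proposition 3** *Fix $0<b<2\pi$. For every sufficiently large $n$, every $K$ and all prizes in $[1,1+b/\sqrt{\ln n}]$, the Jacobian of the replicator dynamic at the equilibrium has no eigenvalue with positive real part. The equilibrium is asymptotically stable if no unused number is a best reply, and in particular if it is completely mixed.*

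**Proof.** Put $\varepsilon=b/\sqrt L$. By Lemma 3 and complex conjugation, it suffices to show that $F(\lambda)\ne0$ when $\operatorname{Re}\lambda\ge0$ and $\omega=\operatorname{Im}\lambda\ge0$. Let $F_0$ be the part of $F$ that comes from the bulk.

Join $G_1=1,G_2,\dots,G_M$ by line segments. Write the resulting path as $e^{-\sigma-i\theta}$, starting from $\sigma=\theta=0$. The $k$th segment is

$$G_k\Big(1-s\frac{\lambda+1}{\lambda+x_k^*}\Big),\qquad 0\le s\le a_k^*.$$

Along it,

$$d\sigma+i\,d\theta=\frac{\lambda+1}{\lambda+X}\,\frac{ds}{1-s},\qquad X=\frac{x_k^*-s}{1-s}\in[x_k^*,x_k^*+1].$$

The number $(\lambda+1)(\bar\lambda+X)$ has imaginary part $\omega(X-1)$. Its real part is at least $X+\omega^2\ge2\omega\sqrt X$. Also $|\lambda+1|\le|\lambda+X|$. Thus $\sigma$ is strictly increasing, and

$$0\le d\theta\le\frac{\sqrt X}2\,d\sigma,\qquad d\theta\le\frac{ds}{1-s}.\tag{8}$$

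Let $f=1-e^{-\sigma}\cos\theta$. Outside integrals, $\sigma$ and $\theta$ now denote the values at the end of the path. We have $\operatorname{Re}F_0=\int v\,df\ge\int df-\varepsilon\int(df)_-$, where $v$ is the prize on the current segment. Since $(df)_-\le e^{-\sigma}(d\sigma+(\sin\theta)_-\,d\theta)$,

$$\operatorname{Re}F_0\ge(1-\varepsilon)(1-e^{-\sigma})+e^{-\sigma}(1-\cos\theta)-\varepsilon\int e^{-\sigma}(\sin\theta)_-\,d\theta.\tag{9}$$

If $\theta<\pi$, the integral vanishes. Suppose that $\theta\ge\pi$. The second bound in (8) gives $q_{K+1}^*\le e^{-\pi}q_1^*$, so $q_1^*\le2n$ by (3). Hence $X\le L+3$ along the path, and $d\theta\le\pi\Lambda\,d\sigma$, where $\Lambda=\sqrt{L+3}/(2\pi)$.

The function

$$B(\theta)=\int_0^\theta(\sin\phi)_-\,d\phi-\theta/\pi$$

has period $2\pi$. It is nonpositive on $[0,\pi]$, and $B(2\pi-\phi)\le\phi/\pi$ for $\phi\in[0,\pi]$. Thus $B(\theta)\le|\sin(\theta/2)|$ everywhere. Integration by parts yields

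$$\begin{aligned}\int e^{-\sigma}(\sin\theta)_-\,d\theta&=\frac1\pi\int e^{-\sigma}d\theta+\int Be^{-\sigma}d\sigma+e^{-\sigma}B(\theta)\\&\le(\Lambda+1)(1-e^{-\sigma})+e^{-\sigma}|\sin(\theta/2)|.\end{aligned}$$

Moreover, $\varepsilon|\sin(\theta/2)|\le1-\cos\theta+\varepsilon^2/8$. Since $\sigma\ge1/\Lambda$, we also have $e^{-\sigma}\le\Lambda(1-e^{-\sigma})$. Substituting in (9), we find in both cases that

$$\operatorname{Re}F_0\ge\Big(1-2\varepsilon-\varepsilon\Lambda-\frac{\varepsilon^2\Lambda}8\Big)(1-|G_M|)=\Big(1-\frac b{2\pi}-o(1)\Big)(1-|G_M|)>0.$$

If the tail is empty, we are done. Otherwise Lemmas 2 and 4 show that $G_M$ and $F-F_0$ are $O(L^{-1/2})$, uniformly in $\lambda$, $K$ and $v$. So $\operatorname{Re}F>0$ for large $n$. Q.E.D.

### 5.2 Global Convergence

Proposition 3 leaves open whether much smaller prize differences could sustain oscillations far from equilibrium. We exclude this by constructing a Lyapunov function.

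A *storage function* has the form

$$W(x)=\sum_k\int_{x_k^*}^{x_k}w_k(s)\,ds,$$

where each $w_k$ is continuous and bounded above on $(0,n]$, and $w_k(s)(s-x_k^*)\ge0$. Thus $W\ge0$, and $W\to0$ as $x\to x^*$.

For functions $f,g$ of the state, write $f\preceq g$ if some storage function satisfies $\dot W\le g-f$ under (5) at every interior state. This relation is transitive, is preserved by nonnegative linear combinations, and is implied by $f\le g$.

For each number define

$$d_k=q_k-q_k^*,\qquad \xi_k=\frac{x_k-x_k^*}{v_k},\qquad Y_k=\frac{e^{x_k}}{v_k},\qquad y_k=Y_k-q_k^*,\qquad s_k=q_k-Y_k.$$

The definition of $d_k$ also applies to $k=K+1$. Then

$$d_k=y_k+s_k,\qquad\dot\xi_k=a_ks_k,\qquad \Delta_k:=d_k-d_{k+1}=a_kq_k-a_k^*q_k^*=\xi_k+a_ks_k.$$

By (2), $y_k$ has the sign of $\xi_k$, and $|y_k|\ge|\xi_k|$. Hence

$$D_k:=\xi_ky_k+a_ks_k^2$$

satisfies $\xi_k^2\le D_k$ and $\Delta_k^2\le2D_k$.

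**Lemma 6** *For arbitrary positive prizes, $D_k\preceq d_k^2-d_{k+1}^2$, with a storage function that is at least $\xi_k^2$.*

**Proof.** Dropping indices,

$$\Delta(2d-\Delta)=\big[2\xi y-\xi^2+(2-a)as^2\big]+2\big(y+\xi/a-\xi\big)\dot\xi.$$

The square bracket is at least $D$. The coefficient of $\dot\xi$ depends only on $x_k$, has the sign of $\xi$, and has magnitude at least $2|\xi|$. It is bounded above, also when $x_k^*=0$. Take it as $dW/d\xi$. Q.E.D.

Now let $v\in[1,1+\varepsilon]^K$ with $0<\varepsilon\le1$. Put $h_k=d_k-d_1$ and

$$\mathcal D=\sum_kD_k,\qquad E=\mathcal D+h_{K+1}^2,\qquad I=\sum_{k<M}|h_k^2-h_{k+1}^2|,\qquad Z=\sum_{k=M}^K(v_k-1)\Delta_k.$$

Sum Lemma 6 with weights $v_k$ in the bulk and $1$ in the tail. We have $d_k^2-d_{k+1}^2=h_k^2-h_{k+1}^2+2d_1\Delta_k$, and $\sum_kv_k\Delta_k=0$ by (1). The result is

$$E\preceq\varepsilon I+2|d_1Z|.\tag{10}$$

The next lemma bounds the right side, with constants independent of $K$. It is proved in Appendix A.

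**Lemma 7** *If $n$ exceeds an absolute constant, then $I\preceq C\sqrt L\,E$ and $|d_1Z|\preceq C\sqrt\varepsilon\,E$.*

**Proposition 4** *There are absolute constants $b_0>0$ and $n_0$ such that the following holds for every $n\ge n_0$, every $K$ and all prizes in $[1,1+b_0/\sqrt{\ln n}]$. The replicator dynamic converges to the equilibrium from every interior state. Moreover, for every $\eta>0$ and every sufficiently small $c>0$, the GPI process almost surely satisfies $\limsup_t\|p(t)-p^*\|\le\eta$.*

**Proof.** Take $\varepsilon=b_0/\sqrt L$. For small $b_0$, inequality (10) and Lemma 7 give $E\preceq E/2$. So there is a storage function with

$$W\ge\|x-x^*\|^2/4,\qquad\dot W\le-\|x-x^*\|^2/8.$$

Along an interior orbit, $\|x-x^*\|^2$ is therefore integrable. Its derivative is bounded, so it tends to zero.

For $c>0$, the term $(c/\bar\pi)(1-Kx_k/n)$ is added to (5). Each $w_k(x_k)(1-Kx_k/n)$ is bounded above. Hence

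$$\dot W\le-\|x-x^*\|^2/8+C'c,$$

where $C'$ depends on the game.

A compact invariant set of this dynamic is interior, because the vector field points inwards on the boundary. At a maximizer of $W$ on such a set we have $\dot W=0$, so $\|x-x^*\|^2\le8C'c$ there. It follows that the maximum of $W$ tends to zero as $c\to0$. Thus all compact invariant sets shrink to $x^*$.

Finally, the process (6) stays in a compact subset of the positive orthant and has bounded noise. Its limit set is almost surely compact and invariant under its mean field (Benaïm, 1999, Propositions 4.1 and 4.2 and Theorem 5.7). The projection of this set to the simplex is compact and invariant under (4). Q.E.D.

**Remark.** Failure requires that some higher number pay more than a lower one. If $v_1\ge\dots\ge v_K>v_{K+1}:=0$, then summing Lemma 6 with weights $v_k$ gives

$$\sum_kv_kD_k\preceq-\sum_k(v_k-v_{k+1})h_{k+1}^2\le0.$$

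The conclusions of Proposition 4 then hold for all $n$ and $K$. This case includes equal prizes, and the lowest unique bid auction with bids below the value of the object.

## 6 Concluding Discussion

The prize variation that imitation is guaranteed to tolerate in the Poisson LUPI game vanishes at the rate $1/\sqrt{\ln n}$. For linear instability the exact constant is $2\pi$. For global convergence we have only shown that it lies between $b_0$ and $2\pi$.

These threshold results are asymptotic. At the Swedish lottery's $n=53{,}783$, the quantity $2\pi/\sqrt{\ln n}$ is about $1.9$, so they do not suggest that small biases would have destabilized that game. We have not described the limit sets in our examples, nor treated a fixed number of players or similarity windows.

## References

Arcak, M. and Martins, N. C. (2021), 'Dissipativity tools for convergence to Nash equilibria in population games', *IEEE Transactions on Control of Network Systems* **8**(1), 39–50.

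Arcak, M. and Sontag, E. D. (2006), 'Diagonal stability of a class of cyclic systems and its connection with the secant criterion', *Automatica* **42**(9), 1531–1537.

Beggs, A. W. (2005), 'On the convergence of reinforcement learning', *Journal of Economic Theory* **122**(1), 1–36.

Benaïm, M. (1999), Dynamics of stochastic approximation algorithms, *in* 'Séminaire de Probabilités XXXIII', Lecture Notes in Mathematics 1709, Springer, pp. 1–68.

Fox, M. J. and Shamma, J. S. (2013), 'Population games, stable games, and passivity', *Games* **4**(4), 561–583.

Hopkins, E. and Posch, M. (2005), 'Attainability of boundary points under reinforcement learning', *Games and Economic Behavior* **53**(1), 110–125.

Hopkins, E. and Seymour, R. M. (2002), 'The stability of price dispersion under seller and consumer learning', *International Economic Review* **43**(4), 1157–1190.

Houba, H., van der Laan, D. and Veldhuizen, D. (2011), 'Endogenous entry in lowest-unique sealed-bid auctions', *Theory and Decision* **71**(2), 269–295.

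Mohlin, E., Östling, R. and Wang, J. T.-y. (2012), Learning by imitation in theory, field, and lab. Preliminary draft, July 20.

Mohlin, E., Östling, R. and Wang, J. T.-y. (2015), 'Lowest unique bid auctions with population uncertainty', *Economics Letters* **134**, 53–57.

Mohlin, E., Östling, R. and Wang, J. T.-y. (2020), 'Learning by similarity-weighted imitation in winner-takes-all games', *Games and Economic Behavior* **120**, 225–245.

Östling, R., Wang, J. T.-y., Chou, E. Y. and Camerer, C. F. (2011), 'Testing game theory in the field: Swedish LUPI lottery games', *American Economic Journal: Microeconomics* **3**(3), 1–33.

Pemantle, R. (1990), 'Nonconvergence to unstable points in urn models and stochastic approximations', *Annals of Probability* **18**(2), 698–712.

Pigolotti, S., Bernhardsson, S., Juul, J., Galster, G. and Vivo, P. (2012), 'Equilibrium strategy and population-size effects in lowest unique bid auctions', *Physical Review Letters* **108**, 088701.

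Weibull, J. W. (1995), *Evolutionary Game Theory*, MIT Press.

Willems, J. C. (1972), 'Dissipative dynamical systems part I: General theory', *Archive for Rational Mechanics and Analysis* **45**, 321–351.

## Appendix A: Proof of Lemma 7

Throughout, $1\le v_k\le1+\varepsilon\le2$ and $\sqrt L\ge7$.

### A.1 Estimates for a Single Number

We drop the index and put $\tau=x-x^*=v\xi$. Note that $aY=x/v$.

**Lemma 8** *In the bulk,*

$$\text{(a) }\Delta_+^2\lesssim aD,\qquad\text{(b) }a\min\{|d|,q\}^2\lesssim(1+x)D,\qquad\text{(c) }a^*\min\{|d|,q^*\}^2\lesssim x^*D.$$

*For any number with $q>2q^*$,*

$$\text{(d) }\xi_+q\lesssim D\quad\text{and}\quad aq^2\lesssim(1+x^*)D.$$

**Proof.** In the bulk, $y=Y(1-e^{-\tau})=q^*(e^\tau-1)$.

(a) If $\xi>0$, then $x>2$ and

$$ay\ge\frac xv\cdot\frac{\tau}{1+\tau}\ge\frac\xi2.$$

So $\xi_+^2\le2aD$. Also $(as)^2\le aD$, and $\Delta=\xi+as$.

(b) We have $\min\{|d|,q\}\le|s|+\min\{|y|,Y\}$ and $\min\{|y|,Y\}\le2Y|\tau|$. The claim follows, since

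$$a\min\{|y|,Y\}^2\le2aY|\tau y|=2x\xi y.$$

(c) If $|\tau|\ge1$, then $\xi y\ge q^*/4$, while $a^*(q^*)^2\le x^*q^*$. If $|\tau|<1$, then $a^*\lesssim a$ and $|y|\le2Y|\tau|$. As in (b), $ad^2\lesssim(1+x)D\lesssim x^*D$.

(d) If $Y<3q/4$, then $s>q/4$. So $aq^2\le16D$, and $\xi\le aY\le aq$.

If $Y\ge3q/4$, then $y\ge q/4$, so $0\le\xi q\le4D$. In this case either $x^*=0$ or $\tau\ge\ln(3/2)$. Hence $x\lesssim(1+x^*)\xi$, and

$$aq^2\lesssim aYq\lesssim(1+x^*)\xi q.$$

Q.E.D.

### A.2 Damping along the Bulk

If $q_1^*\le2n$, define

$$\Phi(d)=\sum_{j<M}a_j^*\min\{|d|,q_j^*\}^2.$$

Otherwise put $\Phi=0$. In the first case, keeping only the terms with $q_j^*\ge m$ gives

$$\Phi(d)\ge\frac{m^2}2\ln\frac{q_1^*}{\max\{m,q_M^*\}}\qquad\text{for }0<m\le|d|.\tag{11}$$

**Lemma 9** *$\Phi(d_k)\preceq CLE$ for $k=1$ and for $M\le k\le K+1$.*

**Proof.** Assume $q_1^*\le2n$, and fix $j<M$. Define $\phi$ by $\phi(0)=0$ and

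$$\phi'(d)=\begin{cases}2d&\text{if }d\le q_j^*,\\2(2q_j^*-d)_+&\text{if }d\ge q_j^*.\end{cases}$$

Then $\phi'$ is 2-Lipschitz. For $d\ge-q_j^*$, the value $\phi(d)$ lies between $\min\{|d|,q_j^*\}^2$ and twice that amount.

At a number $i\ge j$, use the storage function with $dW/d\xi=\phi'(y)+2\xi/a$. Dropping the index $i$,

$$\begin{aligned}\phi(d)-\phi(d-\Delta)-\dot W&\ge\phi'(d)\Delta-\Delta^2-\dot W\\&=(\phi'(d)-\phi'(y))as+2\xi y-\Delta^2+\xi(\phi'(d)-2d)\\&\ge-4D+\xi(\phi'(d)-2d).\end{aligned}$$

The last term is negative only if $\xi>0$ and $d>q_j^*\ge q_i^*$. It is then at least $-2\xi q\ge-CD$, by Lemma 8(d). Hence $\phi(d_{i+1})\preceq\phi(d_i)+CD_i$. Summing over $j\le i<k$ gives

$$\min\{|d_k|,q_j^*\}^2\preceq2\min\{|d_j|,q_j^*\}^2+C\mathcal D\qquad(k\ge M).$$

Multiply by $a_j^*$ and sum over the bulk. Both $x_j^*$ and $\sum_{j<M}a_j^*$ are at most $\ln(4n)$. So Lemma 8(c) yields $\Phi(d_k)\preceq CL\mathcal D$ for $k\ge M$.

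The case $k=1$ follows from $\Phi(d_1)\le2\Phi(d_{K+1})+CLh_{K+1}^2$. Q.E.D.

### A.3 Variation in the Bulk

**Lemma 10** *At every interior state, $I\lesssim\sqrt L\,\mathcal D+\Phi(d_1)/\sqrt L+h_M^2$.*

**Proof.** Let $\bar h=\max_{k\le M}|h_k|$. Since $h_1=0$, we have $\bar h^2\le I$.

The sum $I$ is at most the total variation of the sequence $h_k|h_k|$, $k\le M$. That variation equals its last term plus twice its total descent. The descent at step $k$ is at most $2(\Delta_k)_+|h_k|+\Delta_k^2$. Thus

$$I\le h_M^2+4\mathcal D+4\sum_{k<M}(\Delta_k)_+|h_k|.\tag{12}$$

We bound the last sum by assigning each $k<M$ to the first applicable class below.

*Class 1: $q_k<\bar h/32$.* Since $(\Delta_k)_+\le q_k-q_{k+1}$, these terms sum to at most $\bar h^2/32$.

*Class 2: $x_k>L$.* Here $\sum a_k\le ne^{-L}=1$. By Lemma 8(a) and Cauchy–Schwarz, the contribution is at most $C\bar h\sqrt{\mathcal D}$.

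*Class 3: $|h_k|\le32\min\{|d_k|,q_k\}$.* Here $x_k\le L$. By Lemma 8(a) and (b), the contribution is at most $C\sqrt L\,\mathcal D$.

*Class 4: all other indices.* We may assume that this class is nonempty. Its members satisfy $32|d_k|<|h_k|\le32q_k$. Put $m=\min\{\bar h,|d_1|\}$. From $h_k=d_k-d_1$ we get $|h_k|\le2m$, and from $|d_k|<q_k$ we get $q_k>q_k^*/2$. Hence $q_k\ge\max\{m,q_M^*\}/32$.

Let $H$ be the sum of $a_k$ over the class. By Lemma 8(a), its contribution is at most $Cm\sqrt{H\mathcal D}$. The lower bound on $q_k$ gives

$$H\le1+\ln\frac{32q_1}{\max\{m,q_M^*\}}.\tag{13}$$

Suppose that $H>\sqrt L$. Then $q_M\le e^{-H}q_1$, so (3) gives $q_1\le2n\le4q_1^*$. By (13), $q_M^*\le n$, and therefore $q_1^*\le2n$. Now (11) and (13) give $m^2H\le6m^2+2\Phi(d_1)$. Whether or not $H>\sqrt L$, we conclude that

$$m^2H\le\sqrt L\,\bar h^2+2\Phi(d_1).$$

Combining the four classes in (12),

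$$I\le h_M^2+\frac{\bar h^2}8+C\bar hL^{1/4}\sqrt{\mathcal D}+C\sqrt L\,\mathcal D+C\sqrt{\Phi(d_1)\mathcal D}.$$

Apply the arithmetic–geometric mean inequality to the two mixed terms, and use $\bar h^2\le I$. Q.E.D.

### A.4 The Tail

**Lemma 11** *$h_M^2\preceq CE$ and $|d_1Z|\preceq C\sqrt\varepsilon\,E$.*

**Proof.** If the tail is empty, then $Z=0$ and $h_M^2\le E$. Otherwise $q_1^*\le n+10\le2n$.

Let $T_k=\min\{d_k^2,n\}$. Taking $m=\sqrt{T_k}$ in (11) shows that $LT_k\lesssim\Phi(d_k)$. By Lemma 9, $T_k\preceq CE$ for all $k\ge M$.

Put $R=E+T_M+T_{K+1}$, so that $R\preceq CE$. With the weights of Lemma 2, it suffices to prove the pointwise bounds

$$h_M^2\lesssim R,\qquad|d_1Z|\lesssim\sqrt\varepsilon\,R+\sum_{k\ge M}\beta_kT_k.\tag{14}$$

*Case 1: $q_M<100$.* Then $T_k=d_k^2$ for all $k\ge M$, so $d_1^2$ and $h_M^2$ are at most $CR$. Write $Z=Z_1-Z_2$, where

$$Z_1=\sum_{k=M}^K(\tilde v_k-1)\Delta_k,\qquad Z_2=\sum_{k=M}^K(\tilde v_k-v_k)\Delta_k.$$

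Lemma 2 gives $|d_1Z_1|\le\sum\beta_k(d_1^2+T_k)$, which is of the required size.

Only unused numbers contribute to $Z_2$. For them $\Delta_k=a_kq_k=q_k-q_{k+1}$, so $0\le Z_2\le100\varepsilon$. They also satisfy $\Delta_k\le200\xi_k$ and

$$\tilde v_k-v_k\le\frac{1-v_kq_k^*}{q_k^*}\le4y_k.$$

Hence $Z_2\lesssim\mathcal D$. Together the two bounds give $Z_2^2\lesssim\varepsilon\mathcal D$, so $|d_1Z_2|\lesssim\sqrt\varepsilon\,R$. This proves (14).

*Case 2: $q_M\ge100$.* We first show that $q_M\lesssim R$. If $q_M\le5n$, this follows from $T_M\ge\min\{q_M,n\}$. If $q_M>5n$, then (3) gives $q_k>4n\ge2q_k^*$ for all $k$. By Lemma 8(d),

$$nq_M\lesssim q_{K+1}\sum_ka_kq_k\le\sum_ka_kq_k^2\lesssim L\mathcal D,$$

which again gives the claim.

Let $U=q_M-q_{K+1}$. In the tail, $x_k^*<3$. For tail indices with $q_k>20$, Lemma 8(d) therefore gives

$$q_k^2-q_{k+1}^2\le2a_kq_k^2\lesssim D_k.$$

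The other tail indices contribute at most $400$ to the sum of these differences. Hence

$$q_MU\le q_M^2-q_{K+1}^2\lesssim\mathcal D+1\lesssim R,$$

and so $(U+10)^2\lesssim q_M(U+10)\lesssim R$.

Finally, $\sum_{k\ge M}|\Delta_k|\le U+10$. This gives

$$|h_M|\le\sqrt E+U+10,\qquad |Z|\le\varepsilon(U+10).$$

Since also $|d_1|\le\sqrt E+q_M$, the bounds (14) follow. Q.E.D.

Lemmas 9, 10 and 11 together give $I\preceq C\sqrt L\,E$ and $|d_1Z|\preceq C\sqrt\varepsilon\,E$. This proves Lemma 7.
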